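# A Short Proof of the Representation Theorem for Neural Networks with One Analog Unit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binary-state recurrent neural networks with one additional analog unit (1ANNs) are stronger than finite automata and, for rational weights, weaker than Turing machines. Their analysis by Šíma (2019) rests on a representation theorem, which expresses every 1ANN language by a formula built from cut languages. We give a short, self-contained proof of this theorem with the same base, digits, thresholds and formula. The key observation is that the formula describes the paths of a single deterministic automaton, split at their returns to the initial state. One induction with two cases then proves the theorem, for every nonzero self-loop weight of the analog unit. The same automaton yields the partial converse. We also place 1ANNs in the Chomsky hierarchy by direct arguments that use no results on cut languages.

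*Keywords:* recurrent neural network, analog neuron, cut language, representation theorem, Chomsky hierarchy

## 1. Introduction

What a recurrent neural network with the saturated-linear activation can compute depends on its weights. Integer weights give finite automata (Minsky, 1967), and rational weights give Turing machines (Siegelmann and Sontag, 1995). Between these extremes lie the binary-state networks with one extra analog unit (1ANNs), which are equivalent to finite automata with a register (Šíma, 2014).

The main theorem of Šíma (2019, Theorem 4) writes each language accepted online by a 1ANN as
$$h\big((\mathcal L\cap R_0)^*\cdot\mathcal L\cap R\big).$$
Here $h$ is a letter-to-letter morphism, $R_0$ and $R$ are regular, and $\mathcal L$ is assembled from *cut languages*, which compare finite base-$\beta$ expansions with a threshold. Together with the theory of cut languages (Šíma and Savický, 2018), this formula locates 1ANNs in the Chomsky hierarchy. The only other proof known to us is the preliminary one for rational weights (Šíma, 2017). Later work (Šíma, 2021) quotes the result.

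The proof of 2019 starts from a computation and works towards the formula. It lists the instants at which the analog unit saturates, solves the analog recurrence between consecutive instants, regroups the resulting sums, and matches each block against $\mathcal L$ prefix by prefix. The partial converse needs a purpose-built network and another, nested induction over such blocks.

In this paper, we start from the formula instead. We show, without reference to any network, that $(\mathcal L\cap R_0)^*\cdot\mathcal L$ is the set of words readable by a deterministic automaton whose states, apart from two, are the numbers in $[0,1]$. This automaton can be run alongside a 1ANN, and only one step of each has to be compared. No list of saturation times or solution of the recurrence is needed. Since every next letter is forced, one induction gives both inclusions of the theorem. The converse reduces to wiring up a transition table.

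Several ingredients are borrowed. The partition of the unit interval, the reduction to a register (Lemma 1), and the use of letters that record binary states with an interval index are due to Šíma (2014, 2019). Describing computations by a fixed language of memory operations intersected with a regular language is classical (Chomsky and Schützenberger, 1963; Ginsburg and Greibach, 1970; see also Kambites, 2009). So is splitting paths at their returns to a state (McNaughton and Yamada, 1960). Our contribution is Lemma 2 and the proofs based on it.

Sections 2 and 3 contain the definitions. Section 4 proves the representation theorem, and Section 5 its partial converse. Section 6 treats the Chomsky hierarchy independently of both, and Section 7 concludes.

## 2. Language Acceptors With One Analog Unit

A *1ANN* $\mathcal N$ has neurons $1,\dots,s$ and real weights $w_{ji}$, where $w_{j0}$ is a bias attached to the constant $y_0=1$. The states $y_1,\dots,y_{s-1}$ are binary, and the *analog* state $y_s$ lies in $\mathbb I=[0,1]$. At time $t\ge1$, each non-input neuron $j$ in a prescribed set $V_t$ computes its excitation $\xi_j=\sum_{i=0}^s w_{ji}y_i$ from the states at time $t-1$. A binary neuron takes the state 1 if $\xi_j\ge0$, and 0 otherwise. The analog unit takes the state $\sigma(\xi_s)$, where
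$$\sigma(\xi)=\min(1,\max(0,\xi)).$$
The other non-input neurons keep their states. The schedule has a period $d$, and $s\in V_t$ iff $d$ divides $t$.

An input $x_1\dots x_n$ over an alphabet $\Sigma$ of size $q$ is presented by clamping the *input neurons* $1,\dots,q$ to the one-hot code of $x_\tau$ at the times $(\tau-1)d,\dots,\tau d-1$. It belongs to the accepted language $L(\mathcal N)$ iff a designated non-input binary *output neuron* has state 1 at time $nd$.

Let $Q=\{0,1\}^{s-q-1}$ be the state set of the non-input binary neurons, and let $F\subseteq Q$ consist of the states with output 1. We denote by $(u_\tau,y^{(\tau)})\in Q\times\mathbb I$ the *configuration* of all non-input neurons at time $\tau d$. The initial configuration is fixed and has $y^{(0)}=0$. Thus the input is accepted iff $u_n\in F$.

**Example 1.** Let $\Sigma=\{x\}$, $s=3$, $d=2$, $V_1=\{2\}$, $V_2=\{3\}$ and $u_0=0$, with output neuron 2. Let the nonzero weights be $w_{20}=-\frac13$, $w_{23}=1$, $w_{30}=\frac12$, $w_{32}=-1$ and $w_{33}=\frac32$. The analog state stays in $[0,1)$, and
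$$u_{\tau+1}=1\iff y^{(\tau)}\ge\tfrac13,\qquad y^{(\tau+1)}=\tfrac32y^{(\tau)}+\tfrac12-u_{\tau+1}.\tag{1}$$
Its first values are $0,\frac12,\frac14,\frac78$.

## 3. β-Expansions and Cut Languages

### 3.1. Finite Expansions

Fix a real *base* $\beta\ne0$, a finite alphabet $\Gamma$, and *digits* $\alpha:\Gamma\to\mathbb R$. The value of a word is $(z_1\dots z_n)_\beta=\sum_{k=1}^n\alpha(z_k)\beta^{-k}$. Writing $\mathbf v^R$ for the reversal of $\mathbf v$, we have Horner's rule
$$\big((\mathbf vz)^R\big)_\beta=\big(\alpha(z)+(\mathbf v^R)_\beta\big)/\beta.\tag{2}$$
Its saturated version is the map
$$f_z(y)=\sigma\big((\alpha(z)+y)/\beta\big).$$

### 3.2. Combining Cut Languages

We now define the languages in Šíma's formula.[^1] Let $C\subset\mathbb I\times\{-1,1\}$ be a finite set containing the four pairs $(0,\pm1),(1,\pm1)$. List it lexicographically as $(c_1,s_1)<\dots<(c_{p+1},s_{p+1})$. Let $\Gamma$ be the disjoint union of $\Gamma'$ and $\Gamma''$, where $\Gamma'$ is partitioned into $\Gamma_1,\dots,\Gamma_p$ and
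$$\Gamma_\sigma=\Gamma_1\cup\Gamma_p,\qquad\Gamma_\lambda=\Gamma'\setminus\Gamma_\sigma,\qquad\Gamma''=\Gamma_\lambda\times\Gamma_\sigma.$$
The *cut languages* $L_{<c}$ and $L_{>c}$ consist of the words in $\Gamma_\lambda^*\Gamma''$ whose value is less than $c$ and greater than $c$, respectively. Their complements in $\Gamma_\lambda^*\Gamma''$ are denoted by $L_{\ge c}$ and $L_{\le c}$. Put $L_1=L_{\le0}$, $L_p=L_{\ge1}$, and, for $1<r<p$,
$$L_r=\left\{\begin{array}{ll}L_{\ge c_r}&\text{if }s_r=-1\\ L_{>c_r}&\text{if }s_r=1\end{array}\right\}\cap\left\{\begin{array}{ll}L_{<c_{r+1}}&\text{if }s_{r+1}=-1\\ L_{\le c_{r+1}}&\text{if }s_{r+1}=1\end{array}\right\}.$$
Let $\mathcal L$ be the largest prefix-closed subset of $\{\varepsilon\}\cup\Gamma\cup\bigcup_{r=1}^pL_r^R\,\Gamma_r$, and put
$$R_0=\Gamma''\Gamma_\lambda^*\Gamma_\sigma\cup\Gamma_\sigma,\qquad K=(\mathcal L\cap R_0)^*\cdot\mathcal L.\tag{3}$$

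View $(c,-1)$ as a cut of the real line just left of $c$, and $(c,1)$ as a cut just right of $c$. Let $I_r$ be the interval between the $r$th cut and the next. These intervals partition $\mathbb I$, with $I_1=\{0\}$ and $I_p=\{1\}$. We write $\rho(y)=r$ for $y\in I_r$. All cases of the definition of $L_r$ then say the same thing:
$$L_r=\big\{\mathbf z\in\Gamma_\lambda^*\Gamma''\ \big|\ \sigma\big((\mathbf z)_\beta\big)\in I_r\big\}.\tag{4}$$

### 3.3. Quasi-Periodic Numbers

This notion (Šíma and Savický, 2018) is used only in Section 6. Let $|\beta|>1$. An infinite expansion $\sum_{k\ge1}a_k\beta^{-k}$ is *eventually quasi-periodic* if there are a real $\theta$ and indices $0\le k_1<k_2<\cdots$ such that
$$\sum_{k_i<k\le k_{i+1}}a_k\beta^{-k}=\theta\,(\beta^{-k_i}-\beta^{-k_{i+1}})\quad\text{for all }i\ge1.$$
Summing over $i\ge j$ shows that the *tail* $\sum_{m\ge1}a_{k+m}\beta^{-m}$ equals $\theta$ for every $k=k_j$. A number is *$\beta$-quasi-periodic within* a finite digit set $A$ if all its infinite expansions with digits in $A$ are eventually quasi-periodic.

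## 4. The Representation Theorem

Let $\mathcal N$ be a 1ANN with $w_{ss}\neq0$. For a non-input neuron $j$ with $w_{js}\ne0$ and for $\tilde{\mathbf y}=(y_1,\dots,y_{s-1})\in\{0,1\}^{s-1}$, put
$$\zeta_j(\tilde{\mathbf y})=-\sum_{i=0}^{s-1}\frac{w_{ji}}{w_{js}}\,y_i,\qquad\text{so that}\qquad\xi_j=w_{js}\big(y_s-\zeta_j(\tilde{\mathbf y})\big).\tag{5}$$
The base of $\mathcal N$ is $\beta=1/w_{ss}$, and its digit sets are
$$A_1=\{-\zeta_s(\tilde{\mathbf y})\mid\tilde{\mathbf y}\in\{0,1\}^{s-1}\},$$
$$A_2=\{a_0+a_1\beta^{-1}+a_2\beta^{-2}\mid a_0,a_1\in A_1,\ a_2\in\{0,\beta\}\}.$$
Its set $C$ consists of $(0,\pm1)$, $(1,\pm1)$, and all pairs $(\zeta_j(\tilde{\mathbf y}),-\operatorname{sgn}w_{js})$ with $q<j<s$, $w_{js}\ne0$ and $\zeta_j(\tilde{\mathbf y})\in\mathbb I$.

The following is Theorem 4 of Šíma (2019), without its assumption $|w_{ss}|<1$.

**Theorem 1.** *Let $\mathcal N$ be a 1ANN with $w_{ss}\ne0$, and let $\beta,A_1,A_2,C$ be as above. There are an alphabet $\Gamma$ as in Section 3.2, digits $\alpha$, a regular language $R\subseteq\Gamma^*$, and a letter-to-letter morphism $h:\Gamma^*\to\Sigma^*$ such that*
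$$L(\mathcal N)=h\big((\mathcal L\cap R_0)^*\cdot\mathcal L\cap R\big).$$
*The digits satisfy $\alpha(\Gamma')\subseteq A_1$, $\alpha(\Gamma'')\subseteq A_2$, and, for $(g,g')\in\Gamma''$,*
$$\alpha\big((g,g')\big)=\alpha(g)+e(g'),\quad\text{where}\quad e(g')=\begin{cases}\alpha(g')/\beta&\text{if }g'\in\Gamma_1,\\(\alpha(g')+1)/\beta&\text{if }g'\in\Gamma_p.\end{cases}\tag{6}$$

We describe one step of the network, then one step of the formula, and compare the two. For the network, take
$$\Gamma_r=Q\times\Sigma\times\{r\},\qquad r=1,\dots,p.$$

**Lemma 1.** *There are maps $\delta:\Gamma'\to Q$ and $\alpha:\Gamma'\to A_1$ such that reading $x$ takes $\mathcal N$ from the configuration $(u,y)$ to $(\delta(g),f_g(y))$, where $g=(u,x,\rho(y))$.*

*Proof.* All excitations computed while $x$ is read use the same analog value $y$. By (5), for given binary states, the response of a binary neuron is either constant on $\mathbb I$ or determined by the side of a cut in $C$ on which $y$ lies. Hence $g$ determines the results of all binary updates in these $d$ steps. In particular, it determines the final state $\delta(g)\in Q$ and the vector $\tilde{\mathbf y}$ seen by the analog unit in the last step. With $\alpha(g)=-\zeta_s(\tilde{\mathbf y})$, the excitation of that unit is $(\alpha(g)+y)/\beta$. □

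For the formula, consider arbitrary data $\beta,C,\Gamma,\alpha$ as in Section 3. Define a deterministic automaton $\mathcal M$ with state set $\mathbb I\cup\{\circ,\dagger\}$, initial state $\circ$, and only the following transitions.

| State | Letter $z$ in | Next state |
|---|---|---|
| $\circ$ | $\Gamma_\sigma$ | $\circ$ |
| $\circ$ | $\Gamma''$ | $f_z(0)$ |
| $\circ$ | $\Gamma_\lambda$ | $\dagger$ |
| $y\in\{0,1\}$ | $\Gamma_{\rho(y)}$ | $\circ$ |
| $y\in(0,1)$ | $\Gamma_{\rho(y)}$ | $f_z(y)$ |

**Lemma 2.** *The language $K$ in (3) is the set of words that $\mathcal M$ can read.*

*Proof.* Call a word an *excursion* if $\mathcal M$ can read it without returning to $\circ$ before its last letter.

By the table, an excursion $\mathbf v$ ends in a state of $\mathbb I$ iff $\mathbf v\in\Gamma''\Gamma_\lambda^*$. This state is $\sigma((\mathbf v^R)_\beta)$. Indeed, for one letter this is the second row. A further letter of $\Gamma_\lambda$ can be read only when the state lies in $(0,1)$. The state is then $(\mathbf v^R)_\beta$ itself, and the last row agrees with (2).

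Hence, by (4), for a nonempty excursion $\mathbf v$ and a letter $z$,
$$\mathbf vz\text{ is an excursion}\iff\text{for some }r,\ \mathbf v\text{ ends in }I_r\text{ and }z\in\Gamma_r\iff\mathbf vz\in\bigcup_rL_r^R\,\Gamma_r.$$
All words of length at most one are excursions, and so are all prefixes of excursions. Thus the excursions are exactly the words of $\mathcal L$. Those that return to $\circ$ are the ones whose last letter is in $\Gamma_\sigma$, that is, the ones in $R_0$. Finally, the paths from $\circ$ are exactly the concatenations of returning excursions followed by one more, possibly empty, excursion. This is (3). □

*Proof of Theorem 1.* Extend the map $\alpha$ of Lemma 1 to $\Gamma''$ by (6). Then $\alpha(\Gamma'')\subseteq A_2$. Let $\bar z=z$ for $z\in\Gamma'$, and let $\bar z$ be the first component of $z$ for $z\in\Gamma''$. If $\bar z=(u,x,r)$, we put $h(z)=x$ and say that $z$ *leaves* $u$ and *enters* $\delta(\bar z)$. Call a nonempty word *legal* if it meets three conditions:

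1. Its first letter belongs to $\Gamma_1$ and leaves $u_0$.
2. Every other letter leaves the state that its predecessor enters.
3. If a letter $z$ follows $g\in\Gamma_\sigma$ and $r=\rho(\sigma(e(g)))$, then $z\in\Gamma_r$ when $r\in\{1,p\}$, and $z\in\Gamma_r\times\{g\}$ otherwise.

Let $R$ consist of the legal words whose last letter enters $F$, together with $\varepsilon$ if $u_0\in F$. Only first, last and adjacent letters are inspected, so $R$ is regular.

Fix an input $x_1\dots x_n$ with $n\ge1$, and put $g_\tau=(u_{\tau-1},x_\tau,\rho(y^{(\tau-1)}))$. By Lemma 1,
$$u_\tau=\delta(g_\tau),\qquad y^{(\tau)}=f_{g_\tau}(y^{(\tau-1)}).\tag{7}$$
We prove the following by induction on $\tau=1,\dots,n$.

> Exactly one legal word $z_1\dots z_\tau\in K$ has the image $x_1\dots x_\tau$. It satisfies $\bar z_\tau=g_\tau$, and it takes $\mathcal M$ to $\circ$ if $g_\tau\in\Gamma_\sigma$, and to $y^{(\tau)}$ otherwise.

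For $\tau=1$, condition 1 forces $z_1=g_1\in\Gamma_1$, and $\mathcal M$ stays in $\circ$. Legality and, by Lemma 2, membership in $K$ pass to nonempty prefixes. So in the induction step we need only find the possible next letters $z$ with $h(z)=x_{\tau+1}$. Condition 2 says that $z$ leaves $u_\tau$.

*Case $g_\tau\in\Gamma_\lambda$: the automaton forces the letter.* Condition 3 imposes nothing. The automaton is in $y^{(\tau)}$ and can read exactly the letters of $\Gamma_{\rho(y^{(\tau)})}$. Hence $z=g_{\tau+1}$ is the unique continuation. It takes $\mathcal M$ to $\circ$ if $z\in\Gamma_\sigma$, and to $f_z(y^{(\tau)})=y^{(\tau+1)}$ otherwise.

*Case $g_\tau\in\Gamma_\sigma$: condition 3 forces the letter.* The automaton is in $\circ$ and can read any letter. We have $z_\tau=g_\tau$, and $y^{(\tau)}=\sigma(e(g_\tau))$ by (6) and (7). If $y^{(\tau)}\in\{0,1\}$, the unique continuation is $z=g_{\tau+1}\in\Gamma_\sigma$, and $\mathcal M$ stays in $\circ$. Otherwise $y^{(\tau)}=e(g_\tau)$, and the unique continuation is $z=(g_{\tau+1},g_\tau)$. Its digit is $\alpha(g_{\tau+1})+y^{(\tau)}$, so $\mathcal M$ moves to $f_z(0)=f_{g_{\tau+1}}(y^{(\tau)})=y^{(\tau+1)}$.

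This completes the induction. The unique word obtained for $\tau=n$ lies in $R$ iff $u_n\in F$. Also, $\varepsilon\in K\cap R$ iff $u_0\in F$. Therefore $L(\mathcal N)=h(K\cap R)$. □

The proof also shows that $h$ is injective on $K\cap R$.

**Example 1 (continued).** Here $\beta=\frac23$ and $A_1=\{\pm\frac13\}$, and the intervals are $\{0\}$, $(0,\frac13)$, $[\frac13,1)$, $\{1\}$. The input $xxx$ gives $g_1=(0,x,1)$, $g_2=(0,x,3)$ and $g_3=(1,x,2)$. Its code is $g_1\,(g_2,g_1)\,g_3$, with digits $\frac13,\frac16,\frac13$. On this code, $\mathcal M$ follows the path $\circ\to\circ\to\frac14\to\frac78$.

## 5. A Partial Converse of the Representation Theorem

Lemma 2 also gives Theorem 5 of Šíma (2019).

**Theorem 2.** *Let $|\beta|>1$, let $C,\Gamma,\alpha$ be any data as in Section 3, and let $R\subseteq\Gamma^*$ be regular. Then some 1ANN accepts $K\cap R$.*

*Proof.* Send the missing transitions of $\mathcal M$ to a sink, and run it alongside a deterministic finite automaton for $R$. Represent the joint state by $(u,y)$. The finite control $u$ records the state for $R$ and whether $\mathcal M$ is in $\circ$, $\dagger$, the sink, or $\mathbb I$. The number $y$ is the state of $\mathcal M$ in the last case, and 0 otherwise. By Lemma 2, $u$ determines whether the word read so far is in $K\cap R$.

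On a letter $z$, the next value of $y$ is $\sigma(y/\beta+b)$, where $b=\alpha(z)/\beta$ if $\mathcal M$ moves to a state of $\mathbb I$, and $b=-1$ otherwise. Both $b$ and the next control depend only on $(u,z,\rho(y))$. Three layers, updated in turn, implement this finite table:

1. For each $(c_r,s_r)\in C$, a neuron tests $y\ge c_r$ if $s_r=-1$, and $y\le c_r$ if $s_r=1$.
2. For each triple $(u,z,r)$, a neuron tests whether it is the current one. This is a conjunction of the neuron for $u$, the input neuron for $z$, and the possibly negated tests $r$ and $r+1$. Exactly one of these neurons fires.
3. The neurons holding $u$ in one-hot code, and the output neuron, are disjunctions of neurons in layer 2. The analog unit has self-loop weight $1/\beta$ and receives from each neuron in layer 2 the corresponding weight $b$.

All the binary neurons are threshold gates. Start in the initial control with $y=0$, and with output 1 iff $\varepsilon\in R$. The resulting 1ANN, with $d=3$, accepts $K\cap R$. □

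## 6. The Position of 1ANNs in the Chomsky Hierarchy

We finally prove Theorems 6–8 and Corollary 1 of Šíma (2019) directly. The link between regularity and finitely many tails comes from Šíma and Savický (2018). Pulling thresholds back through a bounded number of steps appears in Šíma (2021, Lemma 1).

**Theorem 3.** *Let $\mathcal N$ be a 1ANN with $0<|w_{ss}|<1$. If its thresholds $c_1,\dots,c_{p+1}$ are $\beta$-quasi-periodic within $A_1$, then $L(\mathcal N)$ is regular.*

The original hypothesis, quasi-periodicity within $A_1\cup\{0,\beta\}$, implies this one.

*Proof.* Draw an edge $b\to\beta b-a$ whenever $a\in A_1$ and both ends lie in $\mathbb I$. Let $B$ consist of the thresholds and all points reachable from them.

Suppose that $B$ is infinite. König's lemma, applied to a breadth-first spanning forest rooted at the thresholds, gives a path of distinct points $b_0,b_1,\dots$ starting at a threshold. Write $b_k=\beta b_{k-1}-a_k$. Since the points are bounded, $b_k=\sum_{m\ge1}a_{k+m}\beta^{-m}$. Thus $b_0$ has an expansion with pairwise distinct tails, contrary to Section 3.3. So $B$ is finite.

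For $y,y'\in\mathbb I$, write $y\sim y'$ if $\operatorname{sgn}(y-b)=\operatorname{sgn}(y'-b)$ for all $b\in B$. This implies $\rho(y)=\rho(y')$. Moreover, for $a\in A_1$ and $b\in B$, the number
$$(a+y)/\beta-b=\big(y-(\beta b-a)\big)/\beta$$
keeps its sign when $y$ is replaced by $y'$, because $\beta b-a$ lies in $B$ or outside $\mathbb I$. As $0,1\in B$, the map $\sigma$ either fixes both $(a+y)/\beta$ and $(a+y')/\beta$ or sends them to the same endpoint. Hence $f_g(y)\sim f_g(y')$ for all $g\in\Gamma'$. By Lemma 1, $\mathcal N$ induces a finite automaton on $Q\times(\mathbb I/{\sim})$. □

A *Pisot number* is a real algebraic integer greater than 1 whose other conjugates have modulus less than 1. The next proof uses the classical bound on conjugates (cf. Schmidt, 1980).

**Corollary 1.** *If $\beta=1/w_{ss}$ is a Pisot number and all weights lie in $\mathbb Q(\beta)$, then $L(\mathcal N)$ is regular.*

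*Proof.* It suffices to show that $B$ is finite. Choose an integer $D>0$ whose products with the thresholds and with the digits in $A_1$ are algebraic integers. Then $Db$ is an algebraic integer for every $b\in B$.

Let $\varphi:\mathbb Q(\beta)\to\mathbb C$ be an embedding other than the identity, and let $M$ bound $|\varphi|$ on the thresholds and digits. Induction along edges gives $|\varphi(b)|\le M/(1-|\varphi(\beta)|)$. Also $|b|\le1$. The minimal polynomials of the numbers $Db$ therefore have bounded degrees and bounded integer coefficients, so there are finitely many of them. □

**Theorem 4.** *Some 1ANN with rational weights accepts a language that is not context-free.*

*Proof.* Take the network of Example 1. A context-free language over one letter is regular (Ginsburg and Rice, 1962). So if its language were context-free, the sequence $u_\tau$ would eventually have a period $m\ge1$. By (1), the difference $y^{(\tau+m)}-y^{(\tau)}$ would from then on be multiplied by $\frac32$ at every step. Being bounded, it would have to vanish. But (1) shows inductively that $y^{(\tau)}$ is an odd integer divided by $2^\tau$ for all $\tau\ge1$, so these values are distinct. □

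Growing denominators are used in the same way for cut languages (see Šíma, 2021, Example 1). The witness of Šíma (2019) has the additional property $0<w_{ss}<1$, which ours lacks and the statement does not require.

**Theorem 5.** *Every language accepted by a 1ANN with rational weights is decidable in deterministic linear space, and hence is context-sensitive.*

*Proof.* Let $D$ be a common denominator of the weights. Inductively, $y^{(\tau)}=N_\tau/D^\tau$ for an integer $0\le N_\tau\le D^\tau$. On inputs of length $n$, both $N_\tau$ and $D^\tau$ occupy $O(n)$ bits. Each update needs only additions, comparisons, and multiplications by fixed integers. Thus a deterministic linear bounded automaton simulates $\mathcal N$, and the languages of such automata are context-sensitive (Hopcroft and Ullman, 1979). □

## 7. Conclusion

The formula in the representation theorem for 1ANNs is the decomposition, at returns to the initial state, of the paths of an automaton with five transition rules. Comparing one step of this automaton with one step of the network proves the theorem, and implementing its table proves the partial converse. The classification in the Chomsky hierarchy can be obtained without the formula. We have not addressed whether 1ANN languages are closed under letter-to-letter morphisms, which would turn Theorem 2 into a full converse for $|\beta|>1$.

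[^1]: We read two misprints in our copy of Šíma (2019) as the proof there does. The third case of his equation (32) should have no complement bar, as his (37) and (40) show. The cases of his (34) should refer to the second component of the letter, as in his (47).
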